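# The Complexity Exponent of Constant-rank Sparse PCA under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the sparse principal component of an $N\times N$ positive semidefinite matrix of constant rank $D\ge2$ can be computed from an integer $N\times D$ factor. Assuming the randomized Strong Exponential Time Hypothesis (SETH), we prove that the optimal exponent of $N$ is exactly $D$ when all sparsity degrees are solved together. It is exactly $D-1$ for the cardinality-penalized problem, and for one sparsity degree when the time is averaged over the degree. For $d<D$ components with a common support, these exponents become $d(D-d)+1$ and $d(D-d)$. Finally, for one component and a worst-case degree, we give an algorithm that meets the lower bound $D-1$ if the $k$-set conjecture holds.

## I. Introduction

Sparse principal component analysis (PCA) seeks a direction of maximum variance that uses at most $K$ of $N$ variables. The right sparsity degree $K$ is seldom known beforehand. It is therefore common to solve the problem for every $K$, or to replace the constraint by a price per variable.

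In general, sparse PCA is NP-hard and hard to approximate [1], [2]. A covariance matrix of constant rank $D$ makes it polynomially solvable, but the exponent grows with $D$. This exponent decides which ranks are within reach, and NP-hardness says nothing about its value.

Polynomial solvability was established by Asteris, Papailiopoulos, and Karystinos [3], who list $\mathcal O(N^D)$ candidate index-sets in time $\mathcal O(N^{D+1})$. An $\mathcal O(N^2\log N)$ algorithm for $D=2$ was added in [4], and the method was applied to low-rank approximations in [5]. Del Pia [6] treated $d<D$ components with a common support, using $\mathcal O(N^{d(D^2+D)})$ candidates. The penalized problem and the full range of degrees were studied in [7].

Lower bounds are known for neighboring problems. Norm maximization over zonotopes is W[1]-hard in the dimension [8], [9], which does not determine the exponent in any one dimension. The reduction in [9] makes many directions tie and then rewards the desired ones, as ours does. Furthest pair needs nearly quadratic time under SETH when the dimension is unbounded [10], [11], and we borrow from [10] the idea of packing Boolean data by Chinese remaindering. In fixed dimension, tight bounds for geometric problems have been derived from hypotheses on affine degeneracy [12] and on detecting arithmetic progressions [13]. Our intermediate problem is a relative of the latter. We know of no earlier tight bound for sparse PCA at a given rank $D\ge2$.

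**Our Contribution:** Let $m=d(D-d)$, so that $m=D-1$ for one component. Under randomized SETH, we obtain the following exponents for every fixed $1\le d<D$.

| Task | Lower bound | Upper bound |
|---|---|---|
| All degrees together | $m+1$ | $m+1$ |
| Penalized problem | $m$ | $m$ |
| One degree, time averaged over $K$ | $m$ | $m$ |
| One degree, worst-case $K$, $d=1$ | $D-1$ | the $k$-set exponent in $\mathbb R^D$ |

The matrix is worst-case in every row, and the upper bounds are unconditional. Thus the exponent $D+1$ of [3] can be lowered by at most two, and by exactly one if all degrees are wanted. The main step is to make the sparsity degree act as one more search variable, next to the $m$ coordinates of the principal subspace. No dimension is spent on auxiliary gadgets, which is why the bound is tight at every rank.

## II. Problem Statement

We fix integers $1\le d<D$ and set $m\triangleq d(D-d)$. The input is a matrix $\mathbf V\in\mathbb Z^{N\times D}$ with rows $\mathbf v_i^T$ and entries bounded by a fixed power of $N$. It represents $\mathbf C=\sigma\mathbf I_N+\mathbf V\mathbf V^T$, where $\sigma$ only shifts the objective. For $d\le K\le N$, let

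$$\mathrm{OPT}_K\triangleq\max\left\{\|\mathbf V^T\mathbf X\|_F^2:\ \mathbf X\in\mathbb R^{N\times d},\ \mathbf X^T\mathbf X=\mathbf I_d,\ \mathbf X\text{ has at most }K\text{ nonzero rows}\right\}.$$

The case $d=1$ is the problem of [3]. For an index-set $\mathcal I$, let $F(\mathcal I)$ be the sum of the $d$ largest eigenvalues of $\mathbf G_{\mathcal I}\triangleq\sum_{i\in\mathcal I}\mathbf v_i\mathbf v_i^T$. By Ky Fan's principle,

$$\mathrm{OPT}_K=\max_{|\mathcal I|=K}F(\mathcal I),\qquad F(\mathcal I)=\max_{\boldsymbol\Pi}\operatorname{tr}(\boldsymbol\Pi\mathbf G_{\mathcal I})=\max_{\boldsymbol\Pi}\sum_{i\in\mathcal I}\|\boldsymbol\Pi\mathbf v_i\|^2,\tag{1}$$

where $\boldsymbol\Pi$ ranges over the rank-$d$ orthogonal projectors of $\mathbb R^D$. We consider three tasks.

- The *single-degree problem* asks for an optimal index-set for a given $K$.
- The *all-degrees problem* asks, for every $K$, for the matrix $\mathbf G_{\mathcal I}$ of an optimal index-set. This matrix gives $\mathrm{OPT}_K$ and an optimal $\boldsymbol\Pi$, and the $K$ largest values $\|\boldsymbol\Pi\mathbf v_i\|$ then give an optimal index-set.
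- The *penalized problem* asks, for a polynomially bounded integer $\rho>0$, for an index-set attaining $\mathrm{PEN}(\rho)\triangleq\max_{|\mathcal I|\ge d}\left(F(\mathcal I)-\rho|\mathcal I|\right)$.

Time is measured on a word RAM with $\mathcal O(\log N)$-bit words. We use SETH [14] in its randomized form: for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $n$ variables in time $\mathcal O(2^{(1-\varepsilon)n})$.

## III. Rank-1 and Rank-2 Constructions

Before the general reduction, we show its two mechanisms in the smallest ranks.

### A. Rank-1: The sparsity degree as a variable

Take positive integers $J,U,\kappa$, let $\mathcal U\triangleq\{-U,\dots,U\}$, and take sets $A_1,\dots,A_J\subseteq\mathcal U$. Define on $\mathcal U$ the costs

$$c_j(t)\triangleq\kappa t^2+[t\notin A_j],$$

where the bracket is a $0/1$ indicator. Their second differences are at least $2\kappa-2\ge0$.

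For each $j$ we create a *family* of $2U$ *items* $(j,t)$, $-U<t\le U$, with weights

$$\beta_{jt}\triangleq c_j(t-1)-c_j(t).$$

The weights are nonincreasing in $t$, and $|\beta_{jt}|\le2\kappa U$.

For a set $S$ of items, let $z_j(S)$ be the number of its items in family $j$, minus $U$. Then $|S|=JU+\mathbf 1^T\mathbf z(S)$. Since the weights telescope,

$$\sum_{(j,t)\in S}\beta_{jt}\le c_0-\sum_{j=1}^Jc_j(z_j(S)),\qquad c_0\triangleq\sum_{j=1}^Jc_j(-U).\tag{2}$$

Equality holds if $S$ is a *prefix set*, that is, if it takes an initial segment of each family. Every $\mathbf z\in\mathcal U^J$ comes from a prefix set.

Consider now the single column with entries $\sqrt{R+\beta_{jt}}$, for a large $R$. The variance of $S$ is $R|S|+\sum_S\beta_{jt}$. If all $A_j=\mathcal U$ and $K=J(U+\tau)$ with $\tau\in\mathcal U$, then (2) shows that the optimum has $\mathbf z=\tau\mathbf 1$. Hence the degree $K$ communicates an integer $\tau$ to all families at once.

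### B. Rank-2: Introducing ties

This subsection is informal, and Section IV supplies the estimates. Take integers $g_j$ with $\sum_jg_j=0$, and let $\kappa=\sum_jg_j^2$. We give item $(j,t)$ the second coordinate $g_j\sqrt{M/(R+\beta_{jt})}$ and add a row $(\sqrt M,0)$, where $M\gg R$. To second order, the variance of this row together with $S$ is

$$M+R|S|+\sum_S\beta_{jt}+\Big(\sum_jg_jz_j\Big)^2.$$

The last term cancels the cost $\kappa\|\mathbf z\|^2$ exactly along the direction $\mathbf g$. Apart from the indicators, all vectors with $z_j=\tau+g_jy$ now tie. The indicators favor a value $y$ with $\tau+g_jy\in A_j$ for every $j$. One degree therefore searches over $y$, and all degrees together search over the pairs $(\tau,y)$.

## IV. The Rank-$D$ Lower Bound

Our main result is the following proposition. Its proof occupies the whole section.

**Proposition 1.** *Assume SETH, and fix $1\le d<D$ and $\varepsilon>0$. No bounded-error algorithm solves*

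*(a) the all-degrees problem in time $\mathcal O(N^{m+1-\varepsilon})$,*

*(b) the single-degree problem in time $\mathcal O(N^{m-\varepsilon})$, even if for each $\mathbf V$ the time is averaged over $K=d,\dots,N$, or*

*(c) the penalized problem in time $\mathcal O(N^{m-\varepsilon})$.*

*This holds even if the entries of $\mathbf V$ have magnitude at most $N^{16}$ and only the optimal values are required, within additive error $1$.* $\square$

We start from the sparsification lemma [15]. For all $k$ and $\delta>0$, a $k$-CNF formula on $n$ variables can be rewritten, in time $2^{\delta n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\delta n}$ $k$-CNF formulas on the same variables with $\mathcal O_{k,\delta}(n)$ clauses each. Let $\psi$ be one of these formulas. We may assume that $n$ is large and that no clause is empty.

### A. From clauses to linear tests

A *test* is a triple $(\mathbf u,\mathbf w,A)$ with $\mathbf u\in\mathbb Z^d\setminus\{\mathbf 0\}$, $\mathbf w\in\mathbb Z^{D-d}$, and $A\subseteq\mathcal U$. A pair $(\tau,\mathbf Y)\in\mathbb Z\times\mathbb R^{d\times(D-d)}$ *passes* it if

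$$\tau+\mathbf u^T\mathbf Y\mathbf w\in A.$$

Given a list of tests, we call the integer $\tau$ *good* if $(\tau,\mathbf Y)$ passes all of them for some real $\mathbf Y$.

**Lemma 1.** *In time $2^{n/(m+1)+o(n)}$ we can compute integers $Q\le U$, both of size $2^{n/(m+1)+o(n)}$, and tests $(\mathbf u_j,\mathbf w_j,A_j)$, $j=1,\dots,J$, with $m\le J=\mathcal O(n)$, such that:*

*(i) $\psi$ is satisfiable if and only if some $\tau\in\{0,\dots,Q-1\}$ is good;*

*(ii) the $J\times m$ matrix $\mathbf B$ with rows $\operatorname{vec}(\mathbf u_j\mathbf w_j^T)^T$ satisfies $\mathbf B^T\mathbf 1=\mathbf 0$ and $\mathbf B^T\mathbf B=\kappa\mathbf I_m$ for a positive integer $\kappa=2^{o(n)}$.*

*Proof:* Join two variables if they occur in a common clause, and color this graph greedily. It has $\mathcal O(n)$ edges, and any two greedy colors are joined by an edge. Hence $\mathcal O(\sqrt n)$ colors are used.

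Let $h=\lceil n^{1/4}\rceil$. Split each color class into as few *groups* of at most $(m+1)h$ variables as possible. The number of groups is

$$L=\frac{n}{(m+1)h}+\mathcal O(\sqrt n),$$

and no clause contains two variables of one group. Split each group into $m+1$ *blocks* of at most $h$ variables. One block is labeled $0$, and the others are labeled by the positions $(a,b)$ of $\mathbf Y$.

Assign distinct primes $q_1,\dots,q_L\in(2^h,2^{h+1})$ to the groups. For large $n$ there are enough of them, and a sieve finds them in time $2^{\mathcal O(h)}$. Their product is

$$Q\triangleq q_1\cdots q_L=2^{n/(m+1)+\mathcal O(n^{3/4})}.$$

Every integer pair $(\tau,\mathbf Y)$ now encodes a truth assignment. In group $\ell$, block $0$ takes the low-order bits of $\tau\bmod q_\ell$, and block $(a,b)$ takes those of $(\tau+Y_{ab})\bmod q_\ell$. By the Chinese remainder theorem, every assignment is encoded by a pair whose entries lie in $\{0,\dots,Q-1\}$.

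Consider a clause. For each of its variables, say in group $\ell$, we impose

$$(\mathbf u,\mathbf w)\equiv\begin{cases}(\mathbf e_1,\mathbf 0)&\text{if the variable is in block }0,\\ (\mathbf e_a,\mathbf e_b)&\text{if it is in block }(a,b)\end{cases}\pmod{q_\ell},$$

where $\mathbf e_a$ denotes a standard basis vector. These congruences involve at most $k$ primes, each only once. So they have a solution with entries in $[0,2^{k(h+1)})$, and it has $\mathbf u\ne\mathbf 0$.

For integer $(\tau,\mathbf Y)$, the number $z=\tau+\mathbf u^T\mathbf Y\mathbf w$ is congruent, modulo each of these primes, to the residue that stores the corresponding variable. Thus $z$ alone determines whether the clause is satisfied. The test of the clause is $(\mathbf u,\mathbf w,A)$, where $A$ consists of the $z\in\mathcal U$ for which it is.

We add the $m$ tests $(\mathbf e_a,\mathbf e_b,\mathcal U)$, which force $\mathbf Y$ to be integral. Then, for each test $(\mathbf u,\mathbf w,A)$ so far and each pair $(\mathbf O,\mathbf O')\ne(\mathbf I,\mathbf I)$ of signed permutation matrices, we add the test $(\mathbf O\mathbf u,\mathbf O'\mathbf w,\mathcal U)$, keeping repetitions. Finally, we set

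$$U\triangleq Q\Big(1+\max_j\|\mathbf u_j\|_1\|\mathbf w_j\|_1\Big)=Q\,2^{o(n)}.$$

All sets $A_j$ can be listed in time $U\,\mathrm{poly}(n)$.

A satisfying assignment, encoded with entries in $\{0,\dots,Q-1\}$, keeps every $\tau+\mathbf u_j^T\mathbf Y\mathbf w_j$ in $\mathcal U$ and passes all tests. Conversely, a pair that passes all tests is integral and encodes a satisfying assignment. This proves (i).

For (ii), sums over all signed permutations satisfy $\sum_{\mathbf O}\mathbf O\mathbf u=\mathbf 0$, and $\sum_{\mathbf O}\mathbf O\mathbf u\mathbf u^T\mathbf O^T$ is a multiple of the identity. The same holds for $\mathbf w$. Each original test with its copies therefore contributes zero to $\mathbf B^T\mathbf 1$. To $\mathbf B^T\mathbf B$ it contributes a Kronecker product of two multiples of the identity. Hence $\mathbf B^T\mathbf B=\kappa\mathbf I_m$ with an integer $\kappa\le J2^{\mathcal O(kh)}$, and the integrality tests make $\kappa$ positive. $\blacksquare$

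### B. From tests to a quadratic objective

We form the items of Section III-A with the parameters $J,U,\kappa,A_j$ of Lemma 1, and define

$$\mathbf Z(S)\triangleq\sum_{(j,t)\in S}\mathbf u_j\mathbf w_j^T,\qquad W(S)\triangleq\sum_{(j,t)\in S}\beta_{jt}+\|\mathbf Z(S)\|_F^2.$$

For $0\le\tau<Q$, let $\theta_\tau\triangleq c_0+\kappa J\tau^2+2\kappa JU\tau\ge0$.

**Lemma 2.** *If $\tau$ is good, then some $S$ with $|S|=J(U+\tau)$ has $W(S)+2\kappa\tau|S|=\theta_\tau$. Otherwise, every $S$ has $W(S)+2\kappa\tau|S|\le\theta_\tau-1$.*

*Proof:* Write $\mathbf z=\mathbf z(S)$ and $\mathbf y=\mathbf z-\tau\mathbf 1$. Since $\mathbf B^T\mathbf 1=\mathbf 0$, we have $\operatorname{vec}\mathbf Z(S)=\mathbf B^T(\mathbf z+U\mathbf 1)=\mathbf B^T\mathbf y$. Using (2) and completing the square, we obtain

$$W(S)+2\kappa\tau|S|\le\theta_\tau-\left(\kappa\|\mathbf y\|^2-\|\mathbf B^T\mathbf y\|^2\right)-\left|\{j:z_j\notin A_j\}\right|,\tag{3}$$

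with equality for prefix sets.

Since $\mathbf B^T\mathbf B=\kappa\mathbf I_m$, the term in parentheses is $\kappa$ times the squared distance from $\mathbf y$ to the column space of $\mathbf B$. Both subtracted terms are thus nonnegative integers. They both vanish exactly when $z_j=\tau+\mathbf u_j^T\mathbf Y\mathbf w_j\in A_j$ for some real $\mathbf Y$ and all $j$. Such a $\mathbf z\in\mathcal U^J$ exists if and only if $\tau$ is good. In that case $\mathbf 1^T\mathbf z=J\tau$, so its prefix set has $J(U+\tau)$ items. $\blacksquare$

### C. From the quadratic objective to eigenvalues

We set

$$N\triangleq2JU+d,\qquad T\triangleq100\kappa JU,\qquad R\triangleq T^6,\qquad M\triangleq T^{12}.$$

Each of $N$, $D$, $\kappa$, and $|\beta_{jt}|$ is at most $T$. Moreover, $\|\mathbf u_j\|^2\|\mathbf w_j\|^2\le\kappa$ by Lemma 1(ii).

Let $\mathbf V^0$ be the real $N\times D$ matrix with the $d$ *anchor* rows $(\sqrt M\,\mathbf e_a^T,\mathbf 0^T)$, indexed by a set $\mathcal H$, and with one row

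$$\left(\frac{\sqrt{R+\beta_{jt}}}{\|\mathbf u_j\|}\,\mathbf u_j^T,\ \ \frac{\sqrt M\,\|\mathbf u_j\|}{\sqrt{R+\beta_{jt}}}\,\mathbf w_j^T\right)$$

for each item. Our instance is any integer matrix $\mathbf V$ whose entries are within $1$ of those of $T^9\mathbf V^0$.

**Lemma 3.** *For every set $S$ of items,*

$$\left|T^{-18}F(\mathcal H\cup S)-dM-R|S|-W(S)\right|\le\tfrac1{10}.$$

*If $\mathcal H\not\subseteq\mathcal I$, then $T^{-18}F(\mathcal I)\le dM-1$.*

*Proof:* Let $F^0$ be the function (1) for $\mathbf V^0$. The sum of the outer products of the rows $\mathcal H\cup S$ of $\mathbf V^0$ is

$$\mathbf G=\begin{bmatrix}M\mathbf I_d+\mathbf P&\sqrt M\,\mathbf Z\\ \sqrt M\,\mathbf Z^T&M\boldsymbol\Lambda\end{bmatrix},$$

where $\mathbf Z=\mathbf Z(S)$, the matrices $\mathbf P$ and $\boldsymbol\Lambda$ are positive semidefinite, and

$$\operatorname{tr}\mathbf P=R|S|+\sum_S\beta_{jt}\le2T^7,\qquad\operatorname{tr}\boldsymbol\Lambda\le2T^{-4},\qquad\|\mathbf Z\|_F^2\le T^3.\tag{4}$$

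The target value is $\mu\triangleq dM+\operatorname{tr}\mathbf P+\|\mathbf Z\|_F^2=dM+R|S|+W(S)$.

For an upper bound, partition a rank-$d$ projector $\boldsymbol\Pi$ into the same blocks and let $s=\operatorname{tr}\boldsymbol\Pi_{22}$. Then $\operatorname{tr}\boldsymbol\Pi_{11}=d-s$, and $\boldsymbol\Pi^2=\boldsymbol\Pi$ gives $\|\boldsymbol\Pi_{12}\|_F^2\le s$. Hence

$$\begin{aligned}\operatorname{tr}(\boldsymbol\Pi\mathbf G)&\le dM+\operatorname{tr}\mathbf P+2\sqrt{Ms}\,\|\mathbf Z\|_F-Ms(1-\operatorname{tr}\boldsymbol\Lambda)\\ &\le dM+\operatorname{tr}\mathbf P+\frac{\|\mathbf Z\|_F^2}{1-\operatorname{tr}\boldsymbol\Lambda}\le\mu+\frac4T.\end{aligned}$$

For a lower bound, project onto the columns of $\boldsymbol\Phi=[\,\mathbf I_d\ \ \mathbf Z/\sqrt M\,]^T$. We have $\boldsymbol\Phi^T\boldsymbol\Phi=\mathbf I_d+\mathbf Z\mathbf Z^T/M$ and

$$\boldsymbol\Phi^T\mathbf G\boldsymbol\Phi=M\boldsymbol\Phi^T\boldsymbol\Phi+\mathbf P+\mathbf Z\mathbf Z^T+\mathbf Z\boldsymbol\Lambda\mathbf Z^T.$$

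Since $(\boldsymbol\Phi^T\boldsymbol\Phi)^{-1}\succeq(1-T^{-9})\mathbf I_d$, it follows that

$$\operatorname{tr}\left((\boldsymbol\Phi^T\boldsymbol\Phi)^{-1}\boldsymbol\Phi^T\mathbf G\boldsymbol\Phi\right)\ge dM+(1-T^{-9})\left(\operatorname{tr}\mathbf P+\|\mathbf Z\|_F^2\right)\ge\mu-\frac3{T^2}.$$

Thus $|F^0(\mathcal H\cup S)-\mu|\le4/T$.

By (4), the squared norms of all item rows sum to at most $2T^7+2T^8\le M/2$. If $\mathcal I$ misses an anchor, bounding $F^0$ by the trace gives $F^0(\mathcal I)\le dM-M/2$.

It remains to account for rounding. By (1), $\sqrt{F(\mathcal I)}$ is a $1$-Lipschitz function of the matrix in the Frobenius norm. We have $\|T^{-9}\mathbf V-\mathbf V^0\|_F\le T^{-8}$ and $\|\mathbf V^0\|_F\le\sqrt{DM}\le T^7$. Hence $|T^{-18}F(\mathcal I)-F^0(\mathcal I)|\le3/T$ for every $\mathcal I$. Both claims follow because $T\ge100$. $\blacksquare$

### D. Complexity of the reduction

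For $0\le\tau<Q$, define

$$K_\tau\triangleq d+J(U+\tau),\qquad\rho_\tau\triangleq R-2\kappa\tau,\qquad\Theta_\tau\triangleq dM-d\rho_\tau+\theta_\tau.$$

The degrees $K_\tau$ are distinct and at most $N$, and $\rho_\tau>0$. For $|\mathcal I|\ge d$, consider $T^{-18}F(\mathcal I)-\rho_\tau|\mathcal I|$. If $\mathcal I$ misses an anchor, Lemma 3 bounds this by $\Theta_\tau-1$. If $\mathcal I=\mathcal H\cup S$, it is within $1/10$ of $dM-d\rho_\tau+W(S)+2\kappa\tau|S|$. By Lemma 2, the two numbers

$$T^{-18}\,\mathrm{OPT}_{K_\tau}-\rho_\tau K_\tau\qquad\text{and}\qquad T^{-18}\,\mathrm{PEN}(T^{18}\rho_\tau)$$

are therefore both at least $\Theta_\tau-1/10$ if $\tau$ is good, and both at most $\Theta_\tau-9/10$ otherwise. Either optimal value, known within additive error $1$, tells whether $\tau$ is good.

We have $N=2^{n/(m+1)+o(n)}$ and $T=N^{1+o(1)}$. The matrix $\mathbf V$ is built once, in time $N^{1+o(1)}$, and its entries have magnitude at most $T^{15}+1\le N^{16}$.

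Suppose that an algorithm as in (a), (b), or (c) exists, where we may take $\varepsilon<1$. In case (a) we call it once. In case (b) we call it for each $K_\tau$, and in case (c) for each penalty $T^{18}\rho_\tau$. Evaluating a returned solution takes time nearly linear in its length, and $\mathcal O(n)$ repetitions make all errors negligible. Since $Q\le N$, in every case we decide $\psi$ in time

$$N^{m+1-\varepsilon+o(1)}=2^{(1-\varepsilon/(m+1))n+o(n)}.$$

With $\delta=\varepsilon/(2m+2)$, we decide $k$-SAT in time $2^{(1-\delta)n+o(n)}$ for every $k$. This contradicts SETH and proves Proposition 1. $\blacksquare$

## V. The Rank-$D$ Upper Bounds

We now show that none of the exponents in Proposition 1 can be raised. For $d=1$, the all-degrees bound below also follows from the classical construction of hyperplane arrangements [16].

**Proposition 2.** *For fixed $1\le d<D$ and $\varepsilon>0$, there are zero-error randomized algorithms that solve*

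*(a) the all-degrees problem in expected time $\mathcal O(N^{m+1+\varepsilon})$,*

*(b) the single-degree problem in an expected time whose average over $K=d,\dots,N$ is $\mathcal O(N^{m+\varepsilon})$ for every $\mathbf V$, and*

*(c) the penalized problem in expected time $\mathcal O(N^{m+\varepsilon})$.* $\square$

For a worst-case degree, we need a notion from discrete geometry. A *$j$-facet* of a point set in general position in $\mathbb R^D$ is an oriented hyperplane through $D$ of the points with exactly $j$ points on its positive side.

**Proposition 3.** *Let $d=1$ and $\alpha\ge D-1$. Suppose that any $n$ points in general position in $\mathbb R^D$ have $\mathcal O(n^\alpha)$ $j$-facets, uniformly in $j$. Then, for every $\varepsilon>0$, the single-degree problem can be solved with zero error in expected time $\mathcal O(N^{\alpha+\varepsilon})$ for all $\mathbf V$ and $K$.* $\square$

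It suffices to have the bound for halving hyperplanes [17, Sec. 11.1]. Thus we may take $\alpha=4/3$ for $D=2$ [18], $\alpha=5/2$ for $D=3$ [19], and, by the recent preprint [20], $\alpha=D-1/D$ for $D\ge4$. The $k$-set conjecture asserts that every $\alpha>D-1$ is admissible.

### A. Resolving ties

Zero rows are useful only as padding, so we remove them.

The difference between the objective values of two index-sets, with or without the penalty, is an algebraic integer of degree at most $(D!)^2$. All its conjugates have magnitude $N^{\mathcal O(1)}$. If it is nonzero, the product of its conjugates is a nonzero integer, so its magnitude is at least $N^{-\mathcal O(1)}$.

We may therefore multiply row $i$ by $1+i\eta$, for a sufficiently small $\eta=N^{-\mathcal O(1)}$, and every optimal index-set of the new instance is optimal for the old one. The new rows have distinct norms. For reporting, we keep each sum $\mathbf G_{\mathcal I}$ for the original rows as well.

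For $\mathbf Y\in\mathbb R^{d\times(D-d)}$, let $\boldsymbol\Pi(\mathbf Y)$ be the projector onto the row space of $[\,\mathbf I_d\ \ \mathbf Y\,]$. These projectors are dense among those of rank $d$. The *scores* $f_i(\mathbf Y)\triangleq\|\boldsymbol\Pi(\mathbf Y)\mathbf v_i\|^2$ are nonconstant rational functions of bounded degree with a positive denominator. They are pairwise distinct, because the mean of $\|\boldsymbol\Pi\mathbf v_i\|^2$ over all projectors is $(d/D)\|\mathbf v_i\|^2$. Let

$$\mathcal I(\mathbf Y,\tau)\triangleq\{i:f_i(\mathbf Y)>\tau\}.$$

**Lemma 4.** *For each $K$, some optimal index-set equals $\mathcal I(\mathbf Y,\tau)$ on a nonempty open subset of $\mathbb R^{m+1}$ on which $\tau>0$. For each $\rho$, some optimal index-set has size $d$ or equals $\mathcal I(\mathbf Y,\rho)$ on a nonempty open subset of $\mathbb R^m$.*

*Proof:* Let $\boldsymbol\Pi^*$ be an optimal projector. Approach it by projectors $\boldsymbol\Pi(\mathbf Y_s)$ at which the scores are distinct, positive, and different from $\rho$.

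Along a subsequence, the $K$ largest scores have a fixed index-set $\mathcal I$. By continuity, $\mathcal I$ also carries $K$ largest scores at $\boldsymbol\Pi^*$, so it is optimal. At $\mathbf Y_s$ a positive threshold separates it strictly, and this persists in a neighborhood.

For the penalized problem, take a subsequence on which $\mathcal I=\mathcal I(\mathbf Y_s,\rho)$ is fixed. At $\boldsymbol\Pi^*$, the scores are at least $\rho$ on $\mathcal I$ and at most $\rho$ elsewhere. If $|\mathcal I|\ge d$, then $\mathcal I$ is optimal. Otherwise the $d$ largest scores at $\boldsymbol\Pi^*$ give an optimal set. $\blacksquare$

### B. Proof of Proposition 2

We use Guth's partition theorem [21]. Consider $n$ real algebraic sets of bounded degree and of dimension less than $t$ in $\mathbb R^t$. For every $r\ge2$, there is a nonzero polynomial of degree $\mathcal O(r)$ such that the complement of its zero set has at most $Cr^t$ connected components, each meeting at most $n/r$ of the sets. The constant $C$ does not depend on $r$.

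For constant $r$, such a partition and the sets meeting each component can be found in expected $\mathcal O(n)$ steps, by applying quantifier elimination to a random sample of constant size [22]. Each step is an algebraic problem of constant size, so on our inputs it costs a polylogarithmic number of bit operations. We absorb this factor in $N^\varepsilon$.

*Algorithmic Steps:* We build a tree. A node $\nu$ has a set $\mathcal I_\nu$ of accepted rows and a list $\mathcal L_\nu$ of undecided rows. It stores $|\mathcal I_\nu|$, $\mathbf G_{\mathcal I_\nu}$, and the rows accepted since its parent. At the root, all rows are undecided.

If $|\mathcal L_\nu|\le r$, we evaluate the union of $\mathcal I_\nu$ with each subset of $\mathcal L_\nu$, and keep the best set of each size. Otherwise, we partition $\mathbb R^{m+1}$ for the hypersurfaces $\tau=f_i(\mathbf Y)$, $i\in\mathcal L_\nu$, and create a child for each component. A row stays undecided if its hypersurface meets the component. For each other row of the list, $f_i-\tau$ has constant sign on the component, and we accept the row if the sign is positive.

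Let $\mathcal I$ be an optimal set from Lemma 4, and suppose that $\mathcal I_\nu\subseteq\mathcal I\subseteq\mathcal I_\nu\cup\mathcal L_\nu$, as holds at the root. The open set of $\mathcal I$ is not contained in the zero set of the partitioning polynomial, so it meets a component. The corresponding child satisfies the same inclusions. Hence $\mathcal I$ is evaluated at a leaf.

*Computational Complexity:* At depth $s\le\log_rN$ there are at most $(Cr^{m+1})^s$ nodes, each costing $\mathcal O(N/r^s)$ expected steps. We choose the constant $r$ so that $C^s\le N^{\varepsilon/2}$ for all these $s$. Summing over $s$ gives (a).

For a single degree $K$, we enter a node only if

$$|\mathcal I_\nu|\le K\le|\mathcal I_\nu|+|\mathcal L_\nu|.\tag{5}$$

This preserves the path to the optimal set. In the analysis we may use the same random tree for all $K$. A node then satisfies (5) for at most $|\mathcal L_\nu|+1$ degrees, so the expected number of steps, summed over all $K$, is

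$$\sum_s(Cr^{m+1})^s\,\mathcal O\big((N/r^s)^2\big)=\mathcal O\Big(N^2\sum_s(Cr^{m-1})^s\Big)=\mathcal O(N^{m+1+\varepsilon/2}\log N).$$

This gives (b).

For (c), we build the tree in $\mathbb R^m$ for the sets $f_i(\mathbf Y)=\rho$, which takes $\mathcal O(N\sum_s(Cr^{m-1})^s)$ expected steps. We compare the resulting sets of size at least $d$ with all $\binom Nd\le N^m$ sets of size $d$. $\blacksquare$

### C. Proof of Proposition 3

For $d=1$, consider the $2N$ distinct hyperplanes $\pm\mathbf v_i^T\mathbf c=1$ in $\mathbb R^D$. By Lemma 4 and rescaling, an optimal index-set equals $\{i:|\mathbf v_i^T\mathbf c|>1\}$ on an open cell of their arrangement. Its size is the number of halfspaces $\pm\mathbf v_i^T\mathbf c>1$ containing the cell. We search for this cell with nested cuttings whose size depends on the number of vertices, following Chazelle [23].

*Algorithmic Steps:* A node is now an open simplex. Its list holds the hyperplanes that cross it. The remaining halfspaces that contain it give the accepted rows. The root is a simplex of diameter $N^{\mathcal O(1)}$ that meets every cell. We call a node *live* if it satisfies (5), and we maintain $|\mathcal L_\nu|\le n_s\triangleq2N/r^s$ at depth $s$.

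To split a live simplex at a depth with $n_s\ge1$, we sample each hyperplane of its list with probability $p=\min\{1,C'r\log r/n_s\}$. The children are the simplices of the bottom-vertex triangulation of the sample's arrangement inside the simplex. For a suitable $C'=C'(D)$, the $\varepsilon$-net theorem [17, Ch. 10] shows that, with probability at least $1/2$, each child is crossed by at most $n_s/r$ hyperplanes. We resample until this holds.

Once $n_s<1$, all lists are empty and each live node carries an index-set of size $K$. Every simplex meeting the optimal cell is live, so the best of these sets is optimal.

*Computational Complexity:* Let $x_\nu$ be the number of $D$-tuples of hyperplanes with independent normals whose common point lies in the open simplex $\nu$.

Each child is determined by a flag $\mathcal F_0\subset\dots\subset\mathcal F_D$ of faces of the sample's arrangement in the closed simplex. For each $i$, choose a sampled hyperplane or a facet of $\nu$ that contains $\mathcal F_{i-1}$ but not $\mathcal F_i$, and record the side on which $\mathcal F_i$ lies. These $D$ independent hyperplanes and sides determine the flag. If $\mathcal F_0$ is on the boundary of $\nu$, one choice can be a facet. Hence the expected number of children is

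$$\mathcal O\left((pn_s+1)^{D-1}+p^Dx_\nu\right).\tag{6}$$

Resampling at most doubles this bound.

For the analysis only, move the points $\pm\mathbf v_i$ slightly into general position. A tuple counted by $x_\nu$ still meets at a point $\mathbf c$ of $\nu$, and the hyperplane $\{\mathbf v:\mathbf v^T\mathbf c=1\}$ passes through its $D$ points. If $\nu$ is live, this hyperplane is a $j$-facet with $|j-K|\le n_s$. Simplices of equal depth are disjoint, so $\sum_\nu x_\nu=\mathcal O(n_sN^\alpha)$ over the live nodes of depth $s$.

Let $a_s$ be the expected number of live nodes at depth $s$, and let $b_s=a_sn_s^{D-1}$. By (6), there is a factor $\lambda=\mathcal O(\log^Dr)$ such that

$$a_{s+1}\le\lambda\left(r^{D-1}a_s+r^Dn_s^{1-D}N^\alpha\right),\qquad\text{that is,}\qquad b_{s+1}\le\lambda(b_s+rN^\alpha).$$

Since $b_0=\mathcal O(N^\alpha)$ and $s\le1+\log_r(2N)$, a large constant $r$ gives $b_s=\mathcal O(N^{\alpha+\varepsilon/3})$. Splitting the nodes of depth $s$ takes $\mathcal O(a_sn_s)=\mathcal O(b_s)$ expected arithmetic operations.

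Each level multiplies the bit length of the vertices by a factor that depends only on $D$. Bit lengths therefore stay below $N^{\mathcal O(1/\log r)}\log N$, and for large $r$ the total time is $\mathcal O(N^{\alpha+\varepsilon})$. $\blacksquare$

## VI. Conclusions

We examined how far the polynomial-time solution of constant-rank sparse PCA can be accelerated. Under randomized SETH, the exponent is $d(D-d)+1$ for all degrees together. It is $d(D-d)$ for the penalized problem and for one degree on average over $K$.

We did not determine the exponent for a worst-case degree, which under SETH lies between these two values. For one component, it equals $D-1$ if both SETH and the $k$-set conjecture hold.
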